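# A short proof of the coverage theorem for credible intervals under a Brownian motion prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Sniekers and van der Vaart on the frequentist coverage of pointwise credible intervals. The setting is theirs: regression with standard normal errors at the points $i/(n+1/2)$, a Brownian motion prior with variance scaled by $(n+1/2)^\beta$ for $|\beta|<1$, and a fixed point $x\in(0,1]$. The true function is Hölder of order at most one. We show that, up to a negligible error, the coefficients of the posterior mean are the probabilities of a mixture of two geometric variables. The bias, the sampling variance and the posterior variance can then be read off from this mixture.

*Keywords:* Credible sets; Nonparametric regression; Brownian motion prior; Geometric distribution

## 1. Introduction and main result

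Let $N=n+1/2$ and $x_i=i/N$, and suppose that we observe

$$Y_i=f(x_i)+Z_i,\qquad i=1,\dots,n, \tag{1.1}$$

with independent standard normal errors $Z_i$. Fix $\beta\in(-1,1)$. The prior on $f$ is the law of a centred Gaussian process $W$, independent of the errors, with $\operatorname{cov}(W_s,W_t)=N^\beta(s\wedge t)$.

Fix also $x\in(0,1]$; the origin is excluded because $W_0=0$. The posterior distribution of $f(x)$ is the law of $W_x$ given the data when $Y_i=W_{x_i}+Z_i$. It is normal, with a mean $\hat f(x)$ and a nonrandom variance $\sigma_n^2$. For $\eta\in(0,1)$, define $\zeta_\eta$ by $\mathrm P(|Z_1|<\zeta_\eta)=\eta$. The interval

$$C_\eta=\big(\hat f(x)-\sigma_n\zeta_\eta,\ \hat f(x)+\sigma_n\zeta_\eta\big)$$

has posterior probability $\eta$. Our concern is its coverage $c_\eta^f=P_f(f(x)\in C_\eta)$ when the data follow (1.1) for a fixed $f$.

Sniekers and van der Vaart (2015) determined the limiting behaviour of this coverage; see also Chapter 1 of Sniekers (2015). They obtain exact formulas for the finite-sample coefficients of the posterior mean and then analyse these asymptotically. Travis and Ray (2023) build on that work to treat sparse variational approximations of the posterior. Yang et al. (2017) obtain related results for random designs, using equivalent kernels.

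Write $C^\alpha[0,1]$ for the set of functions that satisfy $|f(s)-f(t)|\le L|s-t|^\alpha$ on $[0,1]$ for some $L$. We reprove the following result, allowing also $\alpha=1$.

**Theorem 1.1** (Sniekers and van der Vaart). *Let $x\in(0,1]$, $\beta\in(-1,1)$ and $\alpha\in(0,1]$. Put $\xi_\beta=\frac{1-\beta}{2(1+\beta)}$ and $p_\eta=\mathrm P(|U|<\zeta_\eta)$, where $U\sim\mathcal N(0,1/2)$. Then $p_\eta>\eta$, and the following hold as $n\to\infty$.*

- *If $\alpha>\xi_\beta$, then $c_\eta^f\to p_\eta$ for every $f\in C^\alpha[0,1]$.*
- *If $\alpha=\xi_\beta$, then every $p\in(0,p_\eta]$ is the limit of $c_\eta^f$ for some $f\in C^\alpha[0,1]$.*
- *If $\alpha<\xi_\beta$, then $c_\eta^f\to0$ for some $f\in C^\alpha[0,1]$.*

The proof does not compute the finite-sample coefficients. Instead we write down a random integer $X$ whose probabilities satisfy the normal equations, except for the mass that $X$ puts outside $\{1,\dots,n\}$. This mass is negligible, and the matrix of the equations is bounded below by the identity, so $X$ may replace the true coefficients. Moreover, the distance from $X$ to $Nx$ is within $1$ of an exponential variable, which gives the bias with its exact constant. No recurrence or boundary conditions have to be solved, and no sum has to be approximated by an integral. One calculation covers points on the grid, points off the grid and the endpoint $x=1$.

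Geometric weights are classical for a random walk observed with noise over an infinite time range; see Muth (1960) for the one-sided case and Whittle (1963) for the two-sided case. Comparing a smoother with an explicit kernel is also an established method (Silverman, 1984; Nychka, 1995). The reduction of the theorem to a bias and two variances is that of Sniekers and van der Vaart, and the cusp $|t-x|^\alpha$ is the usual test function for the bias. What this note contributes is the short route from the normal equations to these three quantities. None of the results just cited is used in the proof.

Section 2 constructs $X$ and compares its law with the coefficients. Section 3 computes the bias and the variances and deduces the theorem. We write $p_n\sim q_n$ if $p_n/q_n\to1$, and $p_n\approx q_n$ if $p_n-q_n=O(n^{-r})$ for every $r>0$. The Euclidean norm is $\|\cdot\|$, and dependence on $n$ is mostly suppressed.

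## 2. The posterior mean as a geometric average

Set $u=Nx$ and $\lambda=N^{\beta-1}$, so that $\operatorname{cov}(W_{s/N},W_{t/N})=\lambda(s\wedge t)$. In the Bayesian model $\hat f(x)=\sum_{i=1}^na_iY_i$ is the orthogonal projection of $W_x$ on the span of the observations. The residual $W_x-\hat f(x)$ therefore has covariance $0$ with each $Y_i$ and covariance $\sigma_n^2$ with $W_x$. Written out, these statements are

$$a_i+\lambda\sum_{j=1}^na_j(i\wedge j)=\lambda(i\wedge u),\qquad i=1,\dots,n, \tag{2.1}$$

$$\sigma_n^2=\lambda\Big(u-\sum_{j=1}^na_j(u\wedge j)\Big). \tag{2.2}$$

Define $m>0$ by $2\sinh\frac1{2m}=\sqrt\lambda$, and put $\rho=e^{-1/m}$. Then $\lambda=(1-\rho)^2/\rho$ and $\lambda\to0$, so

$$\lambda\sum_{j\ge1}j\rho^j=1,\qquad m\sim\lambda^{-1/2}=N^{(1-\beta)/2}. \tag{2.3}$$

Let $T$ be a standard exponential variable and $G=\lfloor mT\rfloor$. Then $\mathrm P(G=j)=(1-\rho)\rho^j$ for $j\ge0$, and $\mu:=\mathrm EG\sim m$. With $k=\lfloor u\rfloor$, use a coin independent of $T$ to define

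$$X=\begin{cases}k-G&\text{with probability }w,\\ k+1+G&\text{with probability }1-w.\end{cases}$$

The probability $w$ is chosen as follows.

- If $x<1$, take $w=(\mu+k+1-u)/(2\mu+1)$, which makes $\mathrm EX=u$.
- If $x=1$, take $w=1$. In this case $k=n$.

Thus $w\to\omega$, where $\omega=1/2$ if $x<1$ and $\omega=1$ if $x=1$. Whichever way the coin falls,

$$\big|\,|X-u|-mT\,\big|\le1. \tag{2.4}$$

The probabilities $b_i=\mathrm P(X=i)$, $i\in\mathbb Z$, satisfy a version of (2.1) in which the sum runs over all integers.

**Lemma 2.1.** *For $i=1,\dots,n$ we have $b_i+\lambda\,\mathrm E(i\wedge X)=\lambda(i\wedge u)$.*

*Proof.* If $i\le k$, then $b_{i-j}=\rho^jb_i$ for $j\ge1$, and hence

$$(i\wedge u)-\mathrm E(i\wedge X)=\mathrm E(i-X)^+=b_i\sum_{j\ge1}j\rho^j.$$

If $k<i\le n$, then $x<1$, so that $i\wedge u=u=\mathrm EX$. Now $b_{i+j}=\rho^jb_i$ for $j\ge1$, and hence

$$(i\wedge u)-\mathrm E(i\wedge X)=\mathrm E(X-i)^+=b_i\sum_{j\ge1}j\rho^j.$$

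In both cases the right side equals $b_i/\lambda$, by (2.3). ∎

**Lemma 2.2.** *We have $\sum_{i=1}^na_i^2\approx\sum_{i\in\mathbb Z}b_i^2$. Furthermore, if the functions $g_n:\mathbb Z\to\mathbb R$ satisfy $|g_n(j)|\le C(N+|j|)$ for a constant $C$, then*

$$\sum_{i=1}^na_ig_n(i)\approx\mathrm Eg_n(X).$$

*Proof.* Let $A$ be the event that $X\notin\{1,\dots,n\}$. On $A$ we have $|X-u|\ge\delta N$, where $\delta=x\wedge(1-x)$ if $x<1$, and $\delta=1$ if $x=1$ (because then $X\le n$). By (2.4),

$$\mathrm P(A)\le e^{-(\delta N-1)/m}\approx0,$$

since $N/m\sim N^{(1+\beta)/2}$ is a positive power of $N$. Also $\mathrm EX^2=O(N^2)$ by (2.4), so the Cauchy–Schwarz inequality gives

$$\mathrm E\big[(N+|X|)1_A\big]\approx0. \tag{2.5}$$

Let $a=(a_i)_{i=1}^n$, $b=(b_i)_{i=1}^n$ and $K=(\lambda(i\wedge j))_{i,j=1}^n$. Subtracting the identity of Lemma 2.1 from (2.1), we find

$$\big((I+K)(a-b)\big)_i=\lambda\,\mathrm E\big[(i\wedge X)1_A\big].$$

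The covariance matrix $K$ is nonnegative definite, and $|i\wedge X|\le|X|$. Hence

$$\|a-b\|\le\|(I+K)(a-b)\|\le\sqrt n\,\lambda\,\mathrm E\big[|X|1_A\big]\approx0.$$

As $\|b\|\le1$ and $\max_{1\le i\le n}|g_n(i)|\le2CN$, we may therefore replace $a_i$ by $b_i$ in both sums over $1\le i\le n$. By (2.5), we may then extend both sums to all $i\in\mathbb Z$. ∎

## 3. Bias, variances and coverage

Under (1.1), the error $\hat f(x)-f(x)$ is normal, with mean and variance

$$B_n(f)=\sum_{i=1}^na_if(x_i)-f(x),\qquad t_n^2=\sum_{i=1}^na_i^2.$$

We first compare $t_n^2$ with the posterior variance.

**Proposition 3.1.** *We have $\sigma_n^2\sim\omega/m$ and $t_n^2\sim\omega/(2m)$.*

*Proof.* By (2.2) and Lemma 2.2 with $g_n(j)=u\wedge j$,

$$\sigma_n^2\approx\lambda\,\mathrm E(u-X)^+=\lambda w(u-k+\mu)\sim\frac\omega m.$$

By the first part of Lemma 2.2,

$$t_n^2\approx\sum_{i\in\mathbb Z}b_i^2=\big(w^2+(1-w)^2\big)\frac{1-\rho}{1+\rho}\sim\frac{\omega^2+(1-\omega)^2}{2m}.$$

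The last numerator equals $\omega$ both for $\omega=1/2$ and for $\omega=1$. ∎

The bias is governed by the bandwidth $h=m/N\sim N^{-(1+\beta)/2}$. For $\alpha\in(0,1]$ and $L\ge0$, put $f_L(t)=L|t-x|^\alpha$. This function belongs to $C^\alpha[0,1]$, because

$$|s^\alpha-t^\alpha|\le|s-t|^\alpha,\qquad s,t\ge0. \tag{3.1}$$

**Proposition 3.2.** *Let $\alpha\in(0,1]$. Then $B_n(f)=O(h^\alpha)$ for every $f\in C^\alpha[0,1]$, and $h^{-\alpha}B_n(f_L)\to L\,\Gamma(1+\alpha)$.*

*Proof.* By (2.4) and (3.1), the variables $|X-u|^\alpha$ and $(mT)^\alpha$ differ by at most $1$. Since $\mathrm ET^\alpha=\Gamma(1+\alpha)$ and $m\to\infty$, it follows that

$$\mathrm E|X/N-x|^\alpha\sim\Gamma(1+\alpha)h^\alpha. \tag{3.2}$$

Suppose that $f:\mathbb R\to\mathbb R$ satisfies $|f(t)-f(x)|\le L|t-x|^\alpha$ for all $t$. Lemma 2.2 with $g_n(j)=f(j/N)$ gives

$$B_n(f)\approx\mathrm E\big[f(X/N)-f(x)\big].$$

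Any $f\in C^\alpha[0,1]$ satisfies this assumption, for some $L$, once it is set equal to $f(x)$ outside $[0,1]$. So does $f_L$, defined on $\mathbb R$ by its formula. Both assertions now follow from (3.2). ∎

*Proof of Theorem 1.1.* We have $p_\eta=\mathrm P(|Z_1|<\sqrt2\,\zeta_\eta)>\eta$. Let $\psi(d)=\mathrm P(|U+d|<\zeta_\eta)$. This function is continuous on $[0,\infty]$, with $\psi(0)=p_\eta$ and $\psi(\infty)=0$.

The coverage is

$$c_\eta^f=\mathrm P\Big(\Big|\frac{B_n(f)}{\sigma_n}+\frac{t_n}{\sigma_n}Z_1\Big|<\zeta_\eta\Big),$$

and $t_n^2/\sigma_n^2\to1/2$ by Proposition 3.1. Thus $c_\eta^f\to\psi(d)$ whenever $B_n(f)/\sigma_n\to d\in[0,\infty]$. Proposition 3.1 and (2.3) also give

$$\frac{h^\alpha}{\sigma_n}\sim\omega^{-1/2}N^{(1-\beta)/4-\alpha(1+\beta)/2}=\omega^{-1/2}N^{(1+\beta)(\xi_\beta-\alpha)/2}.$$

We combine this with Proposition 3.2.

- If $\alpha>\xi_\beta$, then $d=0$ for every $f\in C^\alpha[0,1]$, and the coverage tends to $p_\eta$.
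- If $\alpha=\xi_\beta$, then $f_L$ gives $d=L\,\Gamma(1+\alpha)/\sqrt\omega$. As $L$ ranges over $[0,\infty)$, the limit $\psi(d)$ takes every value in $(0,p_\eta]$, by the intermediate value theorem.
- If $\alpha<\xi_\beta$, then $f_1$ gives $d=\infty$, and the coverage tends to $0$. ∎
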